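\documentclass[11pt]{article}
\title{Inference for Ultrahigh-Dimensional Interactions Beyond the Square-Root Sparsity Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{{\bm\Sigma}}
\newcommand{\hS}{\hat{\bm\Sigma}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\hB}{\hat{\bf B}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bD}{{\bm\Delta}}
\newcommand{\bx}{{\bm x}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
In a linear model with $n$ observations, $p\gg n$ variables and an unknown covariance matrix, root-$n$ inference for a main effect requires the number of nonzero coefficients to be $O(\sqrt n/\log p)$. Interaction models exceed this size quickly. We show that the barrier does not apply to the size of an interaction model. For normal explanatory variables, with no sparsity imposed on the unknown covariance matrix or its inverse, we determine the minimax rate for one interaction of any fixed order. For a pairwise interaction, the square-root condition is needed only for the interactions that share a variable with it. Honest root-$n$ confidence intervals then exist with $o(n/\log^{3/2}p)$ interactions in total and arbitrarily many main effects. Consistent estimation remains possible with $o(n^2/\log^2p)$ interactions. For order $d\ge3$, root-$n$ intervals allow $o(n^{d-1}/\log^dp)$ interactions, far more than the sample size. Matching lower bounds show that these orders are sharp. The estimator solves convex problems in at most $p^2$ variables, whatever the order, and does not use the sparsity levels. We also show that the barrier returns if normality is weakened to sub-Gaussianity.
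\end{abstract}

\section{Introduction}
\label{sec:introduction}

Attaching a confidence interval to an interaction when $p\gg n$ looks harder than attaching one to a main effect, because $k$ active variables can generate $k(k-1)/2$ nuisance interactions. Suppose that the data are $n$ independent copies of $(y,\bx)\in\mathbb{R}\times\mathbb{R}^p$ with
\begin{equation}
\label{eq:model}
y=\beta_0+\sum_{j=1}^p\beta_jx_j+\sum_{j<k}\beta_{jk}x_jx_k+e,\qquad \bx\sim{\cal N}({\bm0},\bS),
\end{equation}
where the error $e$ is independent of $\bx$ and $\bS$ is unknown. Zhang~\cite{zhang2024} selects the terms of such a model by an $L_0$ penalty under the strong hierarchical (SH) restriction, and states oracle properties for the selected coefficients. Those properties assume that the true model is much smaller than $n$ and that every nonzero effect is strong enough to be selected. We ask what can be learned about an interaction when both assumptions are dropped.

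For a main effect the answer is known. With $s$ nonzero coefficients, the optimal length of a confidence interval is $n^{-1/2}+s\log p/n$~\cite{caiguo2017}. If the same formula governed~\eqref{eq:model}, then a saturated SH model on $n^{1/4}$ variables would already be too large for root-$n$ inference.

It does not govern~\eqref{eq:model}. Throughout, put
$$\eps=\sqrt{\log p/n}.$$
For the target $\beta_{12}$, let $s_1$ bound the number of other nonzero interactions that involve $x_1$ or $x_2$, and let $s_2$ bound the number of all other nonzero interactions. We show that, for $s_2\le n/\log p$, the minimax rate is
$$
{1\over\sqrt n}+s_1{\log p\over n}+s_2\left({\log p\over n}\right)^{3/2}.
$$
The number of main effects plays no role. More generally, take a target interaction of order $d$, and let $s_\ell$ bound the number of other nonzero terms of order $d$ that share at least $d-\ell$ variables with it. Our main result is that the minimax rate is $\min(R_n,1)$, where
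\begin{equation}
\label{eq:rate}
R_n=n^{-1/2}+b,\qquad b=\sum_{\ell=1}^db_\ell,\qquad b_\ell=\eps^\ell\min(s_\ell\eps,\sqrt{s_\ell}).
\end{equation}
The case $d=1$ is the rate of~\cite{caiguo2017}. Each further variable in which a nuisance term differs from the target reduces its influence by a factor $\eps$. Table~\ref{tab:thresholds} gives the resulting thresholds.

\begin{table}[h]
\caption{\label{tab:thresholds}Necessary and sufficient conditions for one interaction when $p\ge n^4$ and $\log p=o(n)$. Replacing $O$ by $o$ in the middle column gives asymptotic normality.}
\begin{center}
\begin{tabular}{lcc}\hline
 & Root-$n$ estimation & Consistent estimation\\\hline
$s_1$ & $O(\sqrt n/\log p)$ & $o(n/\log p)$\\
$s_2$ & $O(n/\log^{3/2}p)$ & $o(n^2/\log^2p)$\\
$s_\ell$, $3\le\ell\le d$ & $O(n^{\ell-1}/\log^\ell p)$ & $o(n^\ell/\log^\ell p)$\\\hline
\end{tabular}
\end{center}
\end{table}

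For example, a three-way interaction can have a root-$n$ confidence interval in the presence of nearly $n^2$ other three-way interactions. In that regime the number of unknown coefficients far exceeds $n$, and no row of $\bS^{-1}$ can be estimated consistently.

We attain~\eqref{eq:rate} by a method that we call hierarchical debiasing (\textsf{HDB}). It has two ingredients. The first is a vector ${\bm m}$ that satisfies $\|\bS{\bm m}-{\bm e}_j\|_\infty=O(\eps)$ for the \emph{population} covariance matrix, although $\bS^{-1}$ may be dense. The second is a recursion over the subsets of the target variables, which removes the bias one level at a time.

Earlier work is discussed in Section~\ref{sec:related work}. The estimator is constructed in Section~\ref{sec:method}, and the upper and lower bounds are stated in Section~\ref{sec:theory}. Section~\ref{sec:application} returns to selection under the SH restriction, and Section~\ref{sec:conclusion} records the limitations. Proofs are deferred to the Appendix.

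\section{Related Work}
\label{sec:related work}

The literature on ultrahigh-dimensional interactions mainly concerns selection and global estimation~\cite{bien2013,hao2018,she2018,zhang2024}. Normality of the explanatory variables is a common assumption in its theory, as in~\cite{hao2018}. The closest method to ours is penalized interaction estimation (\textsf{PIE})~\cite{wang2021}. It uses the identity behind principal Hessian directions~\cite{li1992} to estimate interactions without estimating main effects. Its entrywise bounds require an irrepresentability condition and $o(\sqrt{n/\log p})$ interactions in total. We borrow both the identity and the \textsf{PIE} loss. Innovated interaction screening~\cite{fan2015} transforms the variables by an estimate of the precision matrix, which is assumed to be sparse.

The debiased LASSO~\cite{javanmard2014,vandegeer2014,zhangzhang2014} treats the columns of a design as unrelated variables, and its theory asks for $o(\sqrt n/\log p)$ nonzero coefficients. Cai and Guo~\cite{caiguo2017} prove that this order is necessary for main effects, and Xie and Huang~\cite{xie2026} study general linear functionals. The condition can be relaxed when $\bS$ is known or the relevant rows of $\bS^{-1}$ are sparse~\cite{bellec2022,bradic2022,javanmard2018}. We assume neither.

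Products of residuals are used for multiply robust estimation of interactions in~\cite{vansteelandt2008}, and two-sided bias corrections are used for graphical models in~\cite{ma2021}. Higher-order orthogonality~\cite{mackey2018} relaxes the square-root condition for a treatment effect, given a sparse treatment model with non-normal residuals. We are not aware of an earlier minimax rate for one interaction, or of a bound like~\eqref{eq:rate} for unrestricted $\bS^{-1}$.

Several devices in our proofs have precedents. Correcting an approximate solution with successive fresh samples is in the spirit of the golfing scheme~\cite{gross2011}. Lemma~\ref{lem:oracle} adapts the usual LASSO argument~\cite{bickel2009}. Our lower bounds hide weak correlations at random positions, as in~\cite{caiguo2017}, and match moments, as in~\cite{lepski1999}.

\section{Method}
\label{sec:method}

Fix the order $d\ge1$ and a set $T=\{a_1,\dots,a_d\}$ of distinct indices. Let $f_d$ be the $L^2$ projection of $y$ on the polynomials in $\bx$ of degree at most $d$. The target $\beta_T$ is the coefficient of $x_T=x_{a_1}\cdots x_{a_d}$ in $f_d$. In~\eqref{eq:model} and its analogues of order $d$, it is the ordinary regression coefficient.

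For $M\ge4$ and $1\le s_1\le\dots\le s_d$, let ${\cal P}$ be the class of distributions of $(y,\bx)$ with the following properties.
\begin{itemize}
\item[(A1)] $\bx\sim{\cal N}({\bm0},\bS)$, $\max_j\Sigma_{jj}\le1$, and $\lambda_{\min}(\bS)\ge1/M$.
\item[(A2)] $\E y^4\le M$.
\item[(A3)] For each $\ell$, at most $s_\ell$ of the degree-$d$ monomials of $f_d$ other than $x_T$ contain $d-\ell$ or more of the variables in $T$.
\end{itemize}
The largest eigenvalue of $\bS$ may be of order $p$, and the terms of degree below $d$ may be dense. The letters $c,C$ denote positive constants that depend only on $d$ and $M$, unless stated otherwise. \emph{All upper bounds assume $n\le p$ and $\eps\le c$.}

For an array $\bB$ with $k$ indices in $\{1,\dots,p\}$, the norms $\|\bB\|_1$, $\|\bB\|_2$ and $\|\bB\|_\infty$ are entrywise. For positive semidefinite ${\bf G}$, we write $\|\bB\|_{\bf G}^2=\langle\bB,{\bf G}^{\otimes k}\bB\rangle$. We also use
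$$
N_\gamma(\bB)=\max(\|\bB\|_\bS,\gamma\|\bB\|_1),\qquad \|\bB\|_{\rm cap}=\sum_U\min(|B_U|,\eps),
$$
where $U$ runs over the entries. The notation $\bB[{\bm w}_l:l\in J]$ means that the $l$th index of $\bB$ is contracted with ${\bm w}_l$ for each $l\in J$. Contracting one index gives
\begin{equation}
\label{eq:contraction}
\|\bB[{\bm w}]\|_1\le\|\bB\|_1\|{\bm w}\|_\infty,\qquad \|\bB[{\bm w}]\|_\bS\le\|\bB\|_\bS\|{\bm w}\|_{\bS^{-1}}.
\end{equation}
A sample covariance matrix $\hS$ is an average of $\bx\bx^\top$. For a vector or matrix $\bH$, define
\begin{equation}
\label{eq:lasso}
\mathsf{L}(\hS,\bH,\lambda)=\mathop{\arg\!\min}_{\bB}\left\{{1\over2}\|\bB\|_{\hS}^2-\langle\bH,\bB\rangle+\lambda\|\bB\|_1\right\}.
\end{equation}
We take the minimizer of least Euclidean norm, or zero if there is no minimizer.

\subsection{HDB}

Let ${\bm\Psi}=\nabla^df_d$, a constant symmetric array. For $J\subseteq\{1,\dots,d\}$, define the slice $\bB_J={\bm\Psi}[{\bm e}_{a_l}:l\notin J]$. In particular, $\bB_\emptyset=\beta_T$. Let ${\bm\xi}=\bx+\sqrt{-1}\,\bx'$, where $\bx'$ comes from an independent observation. The next lemma is Stein's identity, written with the classical complex representation of Hermite polynomials.

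\begin{lem}
\label{lem:stein}
For all ${\bm m}_1,\dots,{\bm m}_d\in\mathbb{R}^p$,
$$\E\Big\{y\prod_{l=1}^d{\bm m}_l^\top{\bm\xi}\Big\}={\bm\Psi}[\bS{\bm m}_1,\dots,\bS{\bm m}_d].$$
Moreover, $\|\bB_J\|_\bS+\|\bB_J\|_2\le C$ and $\eps^{|J|}\|\bB_J\|_{\rm cap}\le Cb_{|J|}$ for every nonempty $J$.
\end{lem}

With ${\bm w}_l=\bS{\bm m}_l-{\bm e}_{a_l}$, the expectation in Lemma~\ref{lem:stein} equals
\begin{equation}
\label{eq:expansion}
\beta_T+\sum_{J\ne\emptyset}\bB_J[{\bm w}_l:l\in J].
\end{equation}
A term that shares no variable with $T$ is therefore multiplied by $d$ of the errors ${\bm w}_l$. To use this, we need $\|{\bm w}_l\|_\infty=O(\eps)$. The usual debiasing vector controls $\hS{\bm m}_l-{\bm e}_{a_l}$ instead. The direct passage from $\hS$ to $\bS$ costs a factor $\|{\bm m}_l\|_1$, which can be of order $1/\eps$. We correct that discrepancy with fresh data.

Divide the sample into four parts of size $\lfloor n/4\rfloor$. Let $L$ be the least integer with $4^{-L}\le\eps$. From the first part, form independent sample covariance matrices $\hS_0,\dots,\hS_L$, where $\hS_t$ uses $\lfloor n/2^{t+3}\rfloor$ observations. For an index $a$, start from ${\bm h}_0={\bm e}_a$ and compute
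\begin{equation}
\label{eq:inverse}
{\bm u}_t=\mathsf{L}(\hS_t,{\bm h}_t,K_08^{-t/2}\eps),\qquad
{\bm h}_{t+1}=(\hS_t-\hS_{t+1}){\bm u}_t,\qquad
{\bm m}=\sum_{t=0}^{L-1}{\bm u}_t.
\end{equation}

\begin{thm}
\label{thm:inverse}
(Approximate inverse without sparsity). Assume (A1), and let $K_0$ be a sufficiently large constant. With probability at least $1-p^{-d-4}$, the vector in~\eqref{eq:inverse} satisfies $\|{\bm m}\|_\bS\le C$ and $\|\bS{\bm m}-{\bm e}_a\|_\infty\le C\eps$.
\end{thm}

Let ${\bm m}_l$ be this vector for $a=a_l$. We next estimate the slices in~\eqref{eq:expansion}, from larger $J$ to smaller $J$. Set $\hB_I={\bf0}$ for $|I|\ge3$. The second, third and fourth parts of the sample serve $|J|=2$, $1$ and $0$, respectively.

Cut each of these parts into $n'$ blocks of $d+2$ observations. A block supplies independent $(y,\bx),\bx',{\bm z}_1,\dots,{\bm z}_d$, where the ${\bm z}_l$ are vectors of explanatory variables. Then ${\bm\omega}_l={\bm z}_l{\bm z}_l^\top{\bm m}_l-{\bm e}_{a_l}$ is unbiased for ${\bm w}_l$. For each block, form
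\begin{equation}
\label{eq:score}
{\bf Z}_J={\rm Re}\Big\{y\,{\bm\xi}^{\otimes|J|}\prod_{l\notin J}{\bm m}_l^\top{\bm\xi}\Big\}
-\sum_{I\supsetneq J}\hB_I[{\bm z}_l:l\in J;\ {\bm\omega}_l:l\in I\backslash J]\bigotimes_{l\in J}{\bm z}_l.
\end{equation}
Let $\bH_J$ be the entrywise median of the means of ${\bf Z}_J$ over $\lceil8(d+5)\log p\rceil$ equal groups of blocks. For $|J|\in\{1,2\}$, set
\begin{equation}
\label{eq:slice}
\hB_J=\mathsf{L}(\hS,\bH_J,K_{|J|}\eps),
\end{equation}
where $\hS$ is computed from the same part.

The \textsf{HDB} estimator $\hat\beta_T$ is the mean of the scalars ${\bf Z}_\emptyset$, and $\hat\sigma^2$ is their sample variance. For simultaneous statements we use the median version $\tilde\beta_T=\bH_\emptyset$.

\subsection{Tuning Parameter}

All penalties are explicit multiples of $\eps$. The constants $K_0,K_2,K_1$ are fixed in this order, each sufficiently large in terms of $d$, $M$ and its predecessors. They do not depend on $s_1,\dots,s_d$, so one estimator is optimal for all sparsity levels.

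\subsection{Computation}

Algorithm~\ref{alg:hdb} solves $O(d\log n)$ LASSO problems in $p$ variables and $d(d-1)/2$ in $p^2$ variables. It never forms the $p^d$ candidate interactions.

\begin{algorithm}
\caption{\label{alg:hdb}\textsf{HDB} for an interaction of order $d$}
\begin{algorithmic}[1]
\Statex{{\bf Input}: the data and $T=\{a_1,\dots,a_d\}$}
\Statex{{\bf Output}: $\hat\beta_T$, $\hat\sigma$ and $\tilde\beta_T$}
\State{Part 1: compute ${\bm m}_1,\dots,{\bm m}_d$ by~\eqref{eq:inverse}}
\State{Part 2: compute $\hB_J$ for $|J|=2$ by~\eqref{eq:score} and~\eqref{eq:slice}}
\State{Part 3: compute $\hB_J$ for $|J|=1$ by~\eqref{eq:score} and~\eqref{eq:slice}}
\State{Part 4: return the mean, standard deviation and median of means of ${\bf Z}_\emptyset$}
\end{algorithmic}
\end{algorithm}

\subsection{Extension}

No model for $y$ given $\bx$ is assumed, so the response may be binary, a count, or heteroscedastic. If $f(\bx)=\E(y|\bx)$ is smooth with polynomially bounded derivatives, the proof of Lemma~\ref{lem:stein} gives $\beta_T=\E(\partial^df/\partial x_{a_1}\cdots\partial x_{a_d})$. This is the average interaction on the scale of the mean, which differs from a coefficient on the scale of a link function.

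An unknown mean of $\bx$ is also allowed. Use differences of two observations divided by $\sqrt2$ for the sample covariance matrices and the ${\bm z}_l$, and take ${\bm\xi}=\bx+\varpi\bx'+\varpi^2\bx''$ with $\varpi$ a primitive cube root of unity. Since $\varpi+\varpi^2=\varpi^2+\varpi^4=-1$, the proof of Lemma~\ref{lem:stein} still applies, and the other proofs are unchanged after centering.

\section{Theoretical Properties}
\label{sec:theory}

The upper bounds rest on three lemmas about~\eqref{eq:lasso}, all under (A1).

\begin{lem}
\label{lem:deviation}
Let $\hS$ use $k\ge\log p$ observations. Each of the following holds with probability at least $1-p^{-d-5}$.
\begin{itemize}
\item[(i)] $\big|\|\bB\|_{\hS}-\|\bB\|_\bS\big|\le C\sqrt{\log p/k}\,\|\bB\|_1$ for all vectors and matrices $\bB$.
\item[(ii)] $\|(\hS-\bS){\bm g}\|_\infty\le C\sqrt{\log p/k}\,\|{\bm g}\|_\bS$ for a given vector ${\bm g}$.
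\end{itemize}
\end{lem}

\begin{lem}
\label{lem:basic}
Let $k\in\{1,2\}$. Suppose that $\big|\|\bB\|_{\hS}-\|\bB\|_\bS\big|\le\gamma\|\bB\|_1/4$ and $|\langle\bH,\bB\rangle|\le\rho N_\gamma(\bB)$ for all $\bB$ with $k$ indices. Then $\hB=\mathsf{L}(\hS,\bH,2\rho\gamma)$ is a minimizer, $N_\gamma(\hB)\le3\rho$, and $\|\hS^{\otimes k}\hB-\bH\|_\infty\le2\rho\gamma$.
\end{lem}

\begin{lem}
\label{lem:oracle}
Let $\bA$ be a fixed array with $k\in\{1,2\}$ indices and $\|\bA\|_\bS\le C_1$. Let $\hS$ use $\lfloor n/4\rfloor$ observations, and let $K$ be large in terms of $C_1,d,M$. With probability at least $1-4p^{-d-4}$, every $\bH$ with $\|\bH-\bS^{\otimes k}\bA\|_\infty\le C_1\eps$ yields $\hB=\mathsf{L}(\hS,\bH,K\eps)$ with
$$\|\hB\|_\bS\le6C_1,\qquad \|\hB-\bA\|_1\le C'\|\bA\|_{\rm cap},$$
where $C'$ depends only on $K,C_1,d,M$.
\end{lem}

Lemma~\ref{lem:oracle} has no sparsity condition. This is why the following bound remains valid when the model has more than $n$ terms.

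\begin{thm}
\label{thm:upper}
(Upper bound). For every distribution in ${\cal P}$ and every $t>0$,
$$
{\rm Pr}\{|\hat\beta_T-\beta_T|>C(tn^{-1/2}+b)\}\le t^{-2}+p^{-d-1}
$$
and
$$
{\rm Pr}\{|\tilde\beta_T-\beta_T|>C(\eps+b)\}\le p^{-d-1}.
$$
\end{thm}

\begin{thm}
\label{thm:normal}
(Honest confidence intervals). Suppose that $\sqrt n\,b\rightarrow0$. Then
$$\sqrt{n'}(\hat\beta_T-\beta_T)/\hat\sigma\rightsquigarrow{\cal N}(0,1),\qquad \hat\sigma=O_p(1),$$
uniformly over the distributions in ${\cal P}$ with $\E\{{\rm var}(y|\bx)\}\ge1/M$.
\end{thm}

Thus $\hat\beta_T\pm1.96\,\hat\sigma/\sqrt{n'}$ has uniform asymptotic coverage $95\%$ and length $O_p(n^{-1/2})$. No lower bound on any coefficient is assumed.

We turn to lower bounds. The next lemma shows that $O(n/\log p)$ weak variables can be hidden from every procedure. It replaces them one at a time, which avoids second moments of the full likelihood ratio. Those can be infinite in polynomial models.

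\begin{lem}
\label{lem:hiding}
There is an absolute constant $c_0>0$ with the following property. Let $p\ge n^4$ and $\eps\le1$. Consider a model with explanatory variables $x_1,\dots,x_d,u_1,\dots,u_k$, where $k=O(\eps^{-2})$, and regression function $f$. Assume one of the following.
\begin{itemize}
\item[(a)] $y=f+e$ with independent $e\sim{\cal N}(0,1)$, and $f$ is affine in each $u_j$.
\item[(b)] $y\in\{-1,1\}$ and $|f|\le1/2$.
\end{itemize}
Suppose that for each $j$ there are functions $\mu,\theta,D$ of the other explanatory variables such that, given those variables, $u_j\sim{\cal N}(\mu,1-\theta^2)$ and $f$ is $D$-Lipschitz in $u_j$. Suppose that $\theta^2\le1/2$ and $\E(\mu^4+\theta^4+D^4)\le c_0\eps^4$.

Form $k$ groups of $\lfloor(p-d)/k\rfloor$ columns among the columns $d+1,\dots,p$. Put $u_j$ in a uniformly chosen column of group $j$, and fill all unused columns with independent ${\cal N}(0,1)$ variables. Then the law of the $n$ observations is within total variation $o(1)$ of the law obtained by replacing all of the columns $d+1,\dots,p$ by independent ${\cal N}(0,1)$ variables.
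\end{lem}

Call a class \emph{inseparable at level $r$} if, for every test of $\beta_T=0$ against $|\beta_T|\ge r$, the two maximal error probabilities over the class sum to at least $3/4$. Every estimator then has error at least $r/2$, with probability at least $3/8$, under some member of the class.

\begin{thm}
\label{thm:lower}
(Lower bound). Let $p\ge n^4$ and $\eps\le1$. The following hold for all large $n$, even if $\bS$ has unit diagonal and eigenvalues in $[1/2,2]$.
\begin{itemize}
\item[(i)] The subclass of ${\cal P}$ with a binary response is inseparable at level $c\min(R_n,1)$.
\item[(ii)] Fix $\eta\in(0,1/4]$ and assume $\log p\le\sqrt n$. The subclass of ${\cal P}$ in which $y$ is a multilinear polynomial of degree at most $d$ plus an independent ${\cal N}(0,1)$ error is inseparable at level $c_\eta\min(R_n,n^{-\eta})$, where $c_\eta>0$ depends only on $d$ and $\eta$.
\end{itemize}
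\end{thm}

Part (i) and Theorem~\ref{thm:upper} identify the minimax rate over ${\cal P}$. By part (ii), the classical interaction model is no easier whenever $R_n$ decays polynomially. Strong heredity of the true model does not help, because the missing lower-order terms can be added to our examples with arbitrarily small coefficients.

\begin{cor}
\label{cor:thresholds}
Let $p\ge n^4$ and $\log p=o(n)$. The conditions in Table~\ref{tab:thresholds} are necessary and sufficient for root-$n$ estimation and for consistent estimation, uniformly over ${\cal P}$.
\end{cor}

The last theorem shows that the gain over the linear model cannot be obtained from tail and eigenvalue conditions alone.

\begin{thm}
\label{thm:nonnormal}
(Sub-Gaussianity is not enough). Let $d=2$ and $n^4\le p\le e^{\sqrt n}$. In~\eqref{eq:model}, take $e\sim{\cal N}(0,1)$ and keep (A2) and (A3). Replace joint normality by the following conditions:
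\begin{itemize}
\item each $x_j$ is ${\cal N}(0,1)$, and $\bS={\bf I}$;
\item $\E\exp({\bm t}^\top\bx)\le\exp(\|{\bm t}\|_2^2)$ for all ${\bm t}$;
\item the covariance matrix of all $x_j$ and $x_jx_k$, $j<k$, has eigenvalues in $[1/2,2]$.
\end{itemize}
For all large $n$, this class is inseparable at level $c\min(s_2\log p/n,1)$.
\end{thm}

\section{Application}
\label{sec:application}

We apply the results to SH models. Suppose first that the true model satisfies strong heredity with $k\le n/\log p$ main effects. We may take $s_\ell=Ck^\ell$, and then
$$R_n\le C\left({1\over\sqrt n}+{k\log p\over n}\right).$$
An interaction is thus estimated at the rate of a main effect in a model with $k$ terms, even if all interactions among the $k$ variables are present.

Next let $d=2$, and consider selection. As in~\cite{zhang2024}, a model $\alpha=\alpha_M\cup\alpha_I$ consists of main effects and interactions and satisfies the SH restriction. We keep the $L_0$ penalty of that paper and replace its likelihood, which gives the criterion
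$$Q_\lambda(\alpha)=\sum_{(j,k)\in\alpha_I}\tilde\beta_{jk}^2-\lambda|\alpha|.$$
A local solution is a model that cannot be improved by the moves of~\cite{zhang2024}. These include deleting an interaction, and adding an interaction together with its main effects.

\begin{cor}
\label{cor:selection}
Suppose that (A1)--(A3) hold for every pair $T$. Let $\tau\ge C(\eps+b)$, with $C$ from Theorem~\ref{thm:upper}, and let $\lambda=4\tau^2$. With probability at least $1-1/p$, every local solution contains all pairs with $|\beta_{jk}|\ge5\tau$ and no pair with $\beta_{jk}=0$.
\end{cor}

Interactions of any fixed size can therefore be selected without false positives among $o(n^2/\log^2p)$ nonzero interactions, provided that each variable takes part in $o(n/\log p)$ of them. By Theorem~\ref{thm:lower}, neither order can be increased over ${\cal P}$.

\section{Conclusion}
\label{sec:conclusion}

Under a normal design, the difficulty of inference for an interaction depends on how the other interactions overlap with it, and~\eqref{eq:rate} gives the exact dependence. The square-root barrier concerns only the terms that differ from the target in one variable.

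The results are about rates. We have not optimized the sample splitting, we make no claim of efficiency, and we report no numerical study. The lower bounds assume $p\ge n^4$, and the rate may be smaller when $p$ is close to $n$. It remains open which non-normal designs, if any, share the rate.

\appendix
\section{Proofs}

We use the equivalence of the $L^q$ norms of Gaussian polynomials of bounded degree, and the orthogonality of Hermite polynomials~\cite{janson1997}.

\pf{Lemma~\ref{lem:stein}} The conditional expectation of $\prod_l{\bm m}_l^\top{\bm\xi}$ given $(y,\bx)$ is a polynomial in $\bx$ of degree at most $d$. Hence $y$ may be replaced by $f_d(\bx)$. For ${\bm t}\in\mathbb{R}^p$,
$$
\E\{f_d(\bx)e^{{\bm t}^\top{\bm\xi}}\}=\E\{f_d(\bx)e^{{\bm t}^\top\bx-{\bm t}^\top\bS{\bm t}/2}\}=\E f_d(\bx+\bS{\bm t}).
$$
Differentiating at ${\bm t}={\bm0}$ along ${\bm m}_1,\dots,{\bm m}_d$ gives the identity.

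The Hermite component of $y$ of degree $d$ has squared norm $\|{\bm\Psi}\|_\bS^2/d!$, so $\|{\bm\Psi}\|_\bS^2\le d!\,\E y^2$. Since $\|{\bm e}_a\|_{\bS^{-1}}\le\sqrt M$, \eqref{eq:contraction} gives $\|\bB_J\|_\bS\le C$, and (A1) then gives $\|\bB_J\|_2\le C$. Let $\ell=|J|$. Each entry of $\bB_J$ belongs to a monomial that contains at least $d-\ell$ variables of $T$, and each monomial accounts for at most $\ell!$ entries. Thus $\bB_J$ has at most $\ell!(s_\ell+1)$ nonzero entries. It follows that $\|\bB_J\|_{\rm cap}\le C\min(s_\ell\eps,\sqrt{s_\ell})$. \qed

\pf{Lemma~\ref{lem:deviation}} We use the matrix deviation inequality~\cite{liaw2017}. If ${\bf W}$ is a $k\times p$ matrix of independent standard normal variables, ${\bm g}\sim{\cal N}({\bm0},{\bf I})$, and $S$ is a bounded symmetric set, then with probability at least $1-2e^{-u^2}$,
$$
\sup_{{\bm v}\in S}\big|\|{\bf W}{\bm v}\|_2-\sqrt k\|{\bm v}\|_2\big|\le C\Big(\E\sup_{{\bm v}\in S}{\bm g}^\top{\bm v}+u\sup_{{\bm v}\in S}\|{\bm v}\|_2\Big).
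$$
Take $S=\{\bS^{1/2}{\bm z}:\|{\bm z}\|_1\le1\}$ and $u=C\sqrt{\log p}$. The right-hand side is at most $C\sqrt{\log p}$, and homogeneity gives (i) for vectors. In particular, $\hat\Sigma_{jj}\le C$.

For a matrix $\bB$, let ${\bf G}$ be $\bS$ or $\hS$, and let ${\bm g}_i$ be the columns of ${\bf G}^{1/2}$. Apply the vector case to each $\bB{\bm g}_i$. By Minkowski's inequality,
\begin{align*}
\big|\|\hS^{1/2}\bB{\bf G}^{1/2}\|_2-\|\bS^{1/2}\bB{\bf G}^{1/2}\|_2\big|
&\le C\sqrt{\log p/k}\Big(\sum_i\|\bB{\bm g}_i\|_1^2\Big)^{1/2}\\
&\le C\sqrt{\log p/k}\sum_{j,j'}|B_{jj'}|G_{j'j'}^{1/2}.
\end{align*}
Using this for $(\bB,\hS)$ and then for $(\bB^\top,\bS)$ proves (i). Part (ii) is Bernstein's inequality for the products $x_j\,\bx^\top{\bm g}$, with a union bound over $j$. \qed

\pf{Lemma~\ref{lem:basic}} Suppose that the objective is nonpositive at $\bB\ne{\bf0}$, and write $N=N_\gamma(\bB)$. Then
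$${1\over2}\|\bB\|_{\hS}^2+2\rho\gamma\|\bB\|_1\le\rho N.$$
Hence $\gamma\|\bB\|_1\le N/2$, so that $N=\|\bB\|_\bS$ and $\|\bB\|_{\hS}\ge7N/8$. This gives $N\le2(8/7)^2\rho\le3\rho$. The sublevel set at zero is therefore compact, and a minimizer exists in it. The last assertion is the subgradient condition. \qed

\pf{Theorem~\ref{thm:inverse}} Put $\rho_t=\sqrt M4^{-t}$, $\gamma_t=K_02^{t/2}\eps/(2\sqrt M)$ and $N_t=N_{\gamma_t}$. The penalty in~\eqref{eq:inverse} is $2\rho_t\gamma_t$. Since $2^L\le2\eps^{-1/2}$ and $\eps$ is small, all subsamples have at least $\log p$ observations and $\gamma_L\le1$.

The vector ${\bm u}_t$ is independent of $\hS_{t+1}$. For large $K_0$, Lemma~\ref{lem:deviation} therefore gives, with the stated probability,
$$
\big|\|{\bm z}\|_{\hS_t}-\|{\bm z}\|_\bS\big|\le{\gamma_t\over200}\|{\bm z}\|_1\quad(t\le L,\ {\bm z}\in\mathbb{R}^p)
$$
and
$$
\|(\hS_{t+1}-\bS){\bm u}_t\|_\infty\le{\gamma_t\over3}\|{\bm u}_t\|_\bS\quad(t<L).
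$$
The first bound implies $|{\bm z}^\top(\hS_t-\bS){\bm z}|\le(3/200)N_t^2({\bm z})$. By polarization,
\begin{equation}
\label{eq:bilinear}
|{\bm z}^\top(\hS_t-\bS){\bm u}|\le0.03\,N_t({\bm z})N_t({\bm u}).
\end{equation}

We claim that $|{\bm h}_t^\top{\bm z}|\le\rho_tN_t({\bm z})$ for all ${\bm z}$. For $t=0$ this is $|z_a|\le\sqrt M\|{\bm z}\|_\bS$. If it holds for $t$, Lemma~\ref{lem:basic} gives $N_t({\bm u}_t)\le3\rho_t$ and $\|\hS_t{\bm u}_t-{\bm h}_t\|_\infty\le2\rho_t\gamma_t$. Apply~\eqref{eq:bilinear} for $t$ and $t+1$, and use $N_t\le N_{t+1}\le\sqrt2N_t$. We obtain
$$|{\bm h}_{t+1}^\top{\bm z}|\le0.09(1+\sqrt2)\rho_tN_{t+1}({\bm z})\le\rho_{t+1}N_{t+1}({\bm z}),$$
which proves the claim.

In particular, $\|{\bm m}\|_\bS\le3\sum_t\rho_t\le4\sqrt M$ and $\|{\bm h}_L\|_\infty\le\rho_L\le\sqrt M\eps$. Finally,
$$
\bS{\bm u}_t={\bm h}_t-{\bm h}_{t+1}+(\hS_t{\bm u}_t-{\bm h}_t)+(\bS-\hS_{t+1}){\bm u}_t.
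$$
Summing over $t$ gives $\|\bS{\bm m}-{\bm e}_a\|_\infty\le\sqrt M\eps+3\sum_t\rho_t\gamma_t\le C\eps$. \qed

\pf{Lemma~\ref{lem:oracle}} Here $C$ may also depend on $C_1$, but not on $K$. Work on the event of Lemma~\ref{lem:deviation}(i). Take $\rho=2C_1$ and $\gamma=K\eps/(4C_1)\ge\eps$. Then
$$|\langle\bH,\bB\rangle|\le C_1\|\bB\|_\bS+C_1\eps\|\bB\|_1\le\rho N_\gamma(\bB).$$
Lemma~\ref{lem:basic} gives $\|\hB\|_\bS\le6C_1$ and $\|\hB\|_1\le6C_1/\eps$. Every array satisfies
\begin{equation}
\label{eq:cap}
\|\bA\|_1\le\|\bA\|_{\rm cap}+\|\bA\|_2^2/\eps,
\end{equation}
and $\|\bA\|_2\le C$. Let $c_2\le1$ be a small constant. If $\|\bA\|_{\rm cap}\ge c_2/\eps$, the triangle inequality completes the proof.

Assume now that $\|\bA\|_{\rm cap}<c_2/\eps$, so that $\|\bA\|_1\le C/\eps$. We show that $\|(\hS^{\otimes k}-\bS^{\otimes k})\bA\|_\infty\le C\eps$. For $k=1$ this is Lemma~\ref{lem:deviation}(ii). For $k=2$, put ${\bf F}=\hS-\bS$. Then
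$$\hS\bA\hS-\bS\bA\bS={\bf F}\bA\bS+\bS\bA{\bf F}+{\bf F}\bA{\bf F}.$$
Apply Lemma~\ref{lem:deviation}(ii) to the $3p$ vectors $\bA\bS{\bm e}_j$, $\bA^\top\bS{\bm e}_j$ and ${\bm e}_j$, whose $\bS$-norms are bounded. The first two terms have entries at most $C\eps$. The third has entries at most $C\eps^2\|\bA\|_1\le C\eps$.

With $\lambda=K\eps$ and $K$ large, we thus have $\|\bH-\hS^{\otimes k}\bA\|_\infty\le\lambda/2$. Let $\bD=\hB-\bA$ and $S=\{U:|A_U|>\eps\}$. Comparing the objective at $\hB$ and at $\bA$ gives
$$
\|\bD\|_{\hS}^2+\lambda\|\bD\|_1\le4\lambda\|\bD_S\|_1+4\lambda\|\bA_{S^c}\|_1.
$$
Here $\|\bA_{S^c}\|_1\le\|\bA\|_{\rm cap}$ and $|S|\le\|\bA\|_{\rm cap}/\eps\le c_2/\eps^2$. Also,
$$
\|\bD_S\|_1\le M\sqrt{|S|}\,\|\bD\|_\bS\le M\sqrt{|S|}\,\|\bD\|_{\hS}+C\sqrt{c_2}\|\bD\|_1.
$$
Choose $c_2$ so that $4C\sqrt{c_2}\le1/2$. Completing the square yields
$$\|\bD\|_1\le8M^2\lambda|S|+8\|\bA\|_{\rm cap}\le8(KM^2+1)\|\bA\|_{\rm cap},$$
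as required. \qed

\pf{Theorem~\ref{thm:upper}} By Theorem~\ref{thm:inverse}, we may assume that $\|{\bm m}_l\|_\bS\le C$ and $\|{\bm w}_l\|_\infty\le C\eps$ for all $l$. Then $\|{\bm w}_l\|_{\bS^{-1}}\le\|{\bm m}_l\|_\bS+\sqrt M\le C$. We prove by downward induction on $|I|\ge1$ that
\begin{equation}
\label{eq:induction}
\|\hB_I\|_\bS\le C,\qquad \eps^{|I|}\|\hB_I-\bB_I\|_1\le Cb.
\end{equation}
For $|I|\ge3$ we have $\hB_I={\bf0}$. Lemma~\ref{lem:stein} and~\eqref{eq:cap} give $\eps^{|I|}\|\bB_I\|_1\le C(b+\eps^2)$, and $\eps^2\le b_1$ because $s_1\ge1$.

Let $|J|\le2$, and condition on the earlier parts of the sample. Lemma~\ref{lem:stein} and the independence of ${\bm z}_1,\dots,{\bm z}_d$ show that $\E{\bf Z}_J=\bS^{\otimes|J|}\bA_J$, where
\begin{align*}
\bA_J&={\bm\Psi}[{\bm e}_{a_l}+{\bm w}_l:l\notin J]-\sum_{I\supsetneq J}\hB_I[{\bm w}_l:l\in I\backslash J]\\
&=\bB_J+\sum_{I\supsetneq J}(\bB_I-\hB_I)[{\bm w}_l:l\in I\backslash J].
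\end{align*}
By~\eqref{eq:contraction} and~\eqref{eq:induction},
\begin{equation}
\label{eq:target}
\|\bA_J\|_\bS\le C,\qquad \eps^{|J|}\|\bA_J-\bB_J\|_1\le Cb.
\end{equation}

Each entry of ${\bf Z}_J$ has a bounded third absolute moment. For the first term of~\eqref{eq:score}, this follows from (A2) and H\"older's inequality. For the other terms, expand the ${\bm\omega}_l$. Each resulting term is a product of normal variables with bounded variances and a contraction of $\hB_I$ with some of the ${\bm z}_l$ and some of the ${\bm e}_{a_l}$. That contraction is a Gaussian polynomial with $L^2$ norm at most $C\|\hB_I\|_\bS$.

By Chebyshev's inequality, each group mean of a given entry is within $C\eps$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within $C\eps$ with probability at least $1-p^{-d-5}$. Hence $\|\bH_J-\bS^{\otimes|J|}\bA_J\|_\infty\le C\eps$, except with probability $p^{-d-3}$.

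For $|J|\in\{1,2\}$, Lemma~\ref{lem:oracle} now gives $\|\hB_J\|_\bS\le C$ and
$$\|\hB_J-\bA_J\|_1\le C\|\bA_J\|_{\rm cap}\le C(\|\bB_J\|_{\rm cap}+\|\bA_J-\bB_J\|_1).$$
With~\eqref{eq:target} and Lemma~\ref{lem:stein}, this proves~\eqref{eq:induction} for $J$.

For $J=\emptyset$, \eqref{eq:target} says that $|\E{\bf Z}_\emptyset-\beta_T|\le Cb$. Chebyshev's inequality gives the bound for $\hat\beta_T$, and the bound on $\bH_\emptyset$ gives the one for $\tilde\beta_T$. The excluded events have total probability at most $Cp^{-d-3}\le p^{-d-1}$. \qed

\pf{Theorem~\ref{thm:normal}} Condition on the first three parts, on the event used above. The ${\bf Z}_\emptyset$ are independent and identically distributed, with bounded third absolute moments and bias $O(b)$. By the Berry--Esseen theorem and the weak law for their squares, it suffices to bound their variance from below.

Put $G={\rm Re}\prod_l{\bm m}_l^\top{\bm\xi}$ and $\sigma^2(\bx)={\rm var}(y|\bx)$. Conditioning on the explanatory variables of the block gives ${\rm var}({\bf Z}_\emptyset)\ge\E\{\sigma^2(\bx)G^2\}$. The identity of Lemma~\ref{lem:stein}, with $x_T$ in place of $y$, gives $\E(Gx_T)=1+O(\eps)$. Hence $\E G^2\ge c$.

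The Carbery--Wright inequality~\cite{carbery2001} states that a Gaussian polynomial $G$ of degree at most $d$ satisfies ${\rm Pr}(|G|\le t)\le Cd\{t/(\E G^2)^{1/2}\}^{1/d}$. Since $\E\sigma^4(\bx)\le M$,
$$\E\{\sigma^2(\bx)G^2\}\ge t^2\big[1/M-\{M\,{\rm Pr}(|G|\le t)\}^{1/2}\big].$$
This is bounded away from zero for a small constant $t$. \qed

\pf{Lemma~\ref{lem:hiding}} Let $\varphi$ be the standard normal density. For one observation, let $g$ be the conditional density of $u_j$ given $y$ and the other explanatory variables, and put $\Lambda=\int g^2/\varphi\ge1$. We first show that
\begin{equation}
\label{eq:renyi}
\E(\log\Lambda)^2\le(\eps^2/16)^2.
\end{equation}
If $g$ is the ${\cal N}(\nu,v)$ density with $v\le1$, then
\begin{equation}
\label{eq:gaussian}
\int g^2/\varphi=\{v(2-v)\}^{-1/2}e^{\nu^2/(2-v)}\le\exp\{\nu^2+(1/v-1)/2\}.
\end{equation}

In case (a), $g$ is normal with $1\le1/v\le1+2\theta^2+D^2$. Given the other explanatory variables, $\nu-\mu$ is centered normal with variance at most $D^2$. Thus $\log\Lambda\le\nu^2+\theta^2+D^2$ and $\E\nu^4\le Cc_0\eps^4$.

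In case (b), write $g=\varphi L_0(1+\chi)$, where $\varphi L_0$ is the ${\cal N}(\mu,1-\theta^2)$ density. Since $1+yf\ge1/2$, Bayes' formula gives $|\chi(u)|\le2D(|u-\mu|+1)$. By~\eqref{eq:gaussian}, $\int L_0^2\varphi\le e^a$ with $a=\mu^2+\theta^2$. Moreover, $L_0^2\varphi$ is proportional to a normal density with variance at most one and mean within $|\mu|$ of $\mu$. Hence $\int L_0^2\chi^2\varphi\le CD^2(1+\mu^2)e^a$, and
$$\Lambda=1+\int(L_0-1+L_0\chi)^2\varphi\le1+2(e^a-1)+CD^2e^{2a}\le e^{2a+CD^2}.$$
In both cases,~\eqref{eq:renyi} follows when $c_0$ is small.

Let $P_j$ be the law of the data after the columns holding $u_1,\dots,u_j$ are overwritten by fresh standard normal variables, with the response left unchanged. To compare $P_{j-1}$ and $P_j$, condition on the response and on everything generated outside group $j$, including the overwritten values. Under $P_j$, the $N=\lfloor(p-d)/k\rfloor$ columns of group $j$ are standard normal. Under $P_{j-1}$, one uniformly chosen column has density $\prod_{i\le n}g_i$ instead. The $\chi^2$ divergence between these conditional laws is $(\prod_i\Lambda_i-1)/N$.

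By~\eqref{eq:renyi} and Chebyshev's inequality, $\sum_i\log\Lambda_i\le n\eps^2/8=(\log p)/8$, except with probability $1/n$. Therefore
$${\rm TV}(P_0,P_k)\le k/n+k(p^{1/8}/N)^{1/2}.$$
Since $k=O(n/\log p)$ and $p\ge n^4$, this is $O(1/\log p+p^{-1/16})$. \qed

\pf{Theorem~\ref{thm:lower}} Take $T=\{1,\dots,d\}$. It suffices to treat each term of $R_n$ separately. For each we construct two priors, one with $\beta_T=0$ and one with $|\beta_T|$ of the required size, whose data laws are within total variation $1/4$.

For the term $n^{-1/2}$, take $\bS={\bf I}$. Compare $f=0$ with $f=(4\sqrt n)^{-1}\prod_{l\le d}\tanh x_l$ in (i), and with $f=(4\sqrt n)^{-1}x_T$ in (ii). The Kullback--Leibler divergence of the sample is at most $1/16$, and Pinsker's inequality applies.

\smallskip\noindent\emph{Parameters for the term $b_\ell$.} For $s\ge1$ and $\kappa\in[\eps^2,1]$, there are positive integers $r,q$ with
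\begin{equation}
\label{eq:parameters}
\begin{gathered}
rq^\ell\le s,\qquad rq\le\eps^{-2},\qquad q\eps^2\le\kappa,\\
r(q\eps^2)^{(\ell+1)/2}\ge c\min(s\eps^{\ell+1},\sqrt s\,\eps^\ell,\kappa^{d/2}).
\end{gathered}
\end{equation}
If $\ell=1$ or $s\le\eps^{-2}$, take $q=1$ and $r=\lfloor\min(s,\eps^{-2})\rfloor$. Otherwise take
$$q=\lfloor\min\{(s\eps^2)^{1/(\ell-1)},\kappa\eps^{-2}\}\rfloor,\qquad r=\lfloor1/(q\eps^2)\rfloor.$$
Put $\delta=c_1\eps$ and $\rho=\delta\sqrt q$, where $c_1$ is a small constant chosen last. The nuisance variables $u_j$ are arranged in disjoint sets $S_{lt}$ of size $q$, indexed by $l\le\ell$ and $t$. Write $g_{lt}=q^{-1/2}\sum_{j\in S_{lt}}u_j$.

\smallskip\noindent\emph{Part (i).} Use~\eqref{eq:parameters} with $s=s_\ell$ and $\kappa=1$. Let $t\le r$ and $\tau=\rho\sqrt r\le c_1$. Take the $u_j$, the variables $x_{\ell+1},\dots,x_d$, and $\zeta_1,\dots,\zeta_\ell$ to be independent standard normal. Set
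$$x_l=\rho\sum_tg_{lt}+\sqrt{1-\tau^2}\,\zeta_l\quad(l\le\ell),\qquad W=r^{-1/2}\sum_t\prod_{l\le\ell}g_{lt}.$$
Then $x_1,\dots,x_d$ are independent standard normal. The covariance matrix has unit diagonal and eigenvalues $1+O(\tau)$. Let $y\in\{-1,1\}$ have regression function $f=F_1-F_2$, where
$$F_1=\tau\tanh(W)\prod_{l>\ell}\tanh x_l,\qquad F_2=\E(F_1\mid x_1,\dots,x_d).$$
We have $|f|\le2\tau\le1/2$. The response is a fair sign independent of $(x_1,\dots,x_d)$.

We check (A3). The polynomial projection of a function of a subvector of $\bx$ involves only that subvector, because Gaussian conditional expectation does not raise the degree of a polynomial. Each of $F_1,F_2$ is a function of independent standard normal variables, so we may use its Hermite expansion in those variables.

The function $F_1$ changes sign when one $x_l$ with $l>\ell$ is negated. It also changes sign when all variables in $\bigcup_tS_{lt}$ are negated for one $l\le\ell$. A term of degree $d$ therefore contains $x_{\ell+1}\cdots x_d$ and one nuisance variable for each $l\le\ell$. Negating $S_{lt}\cup S_{l't}$ with $l\ne l'$ preserves $F_1$, so these $\ell$ variables have the same $t$. This leaves at most $rq^\ell\le s_\ell$ monomials, each with exactly $d-\ell$ variables of $T$. The function $F_2$ is odd in each of $x_1,\dots,x_d$, so its only term of degree $d$ is $x_T$. Hence (A3) holds.

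The same symmetries give
$$-\beta_T=\E(F_2x_T)=\E(F_1x_T)=\tau\rho^\ell\sqrt r\,\E(W\tanh W)\{\E(x_1\tanh x_1)\}^{d-\ell}.$$
Since $\E W^2=1$ and $\E W^4\le C$, the Paley--Zygmund inequality gives $\E(W\tanh W)\ge c$. Thus $|\beta_T|\ge cr\rho^{\ell+1}$, which is at least a constant multiple of $\min(b_\ell,1)$ by~\eqref{eq:parameters}.

For $j\in S_{lt}$, the conditions of Lemma~\ref{lem:hiding}(b) hold for small $c_1$, with
$$\theta^2={\delta^2\over\delta^2+1-\tau^2},\qquad \mu\sim{\cal N}(0,\theta^2),\qquad D=\delta\prod_{l'\ne l}|g_{l't}|.$$
After random placement, the data are therefore within $o(1)$ of the model in which $\bS={\bf I}$ and $y$ is independent of $\bx$. That model has $\beta_T=0$.

\smallskip\noindent\emph{Part (ii).} Constants may now depend on $\eta$. Let $Q=\lceil2d/\eta\rceil$. There is a list of integers $\pi_1,\dots,\pi_m$ with
$$\sum_i\pi_i\ne0,\qquad \sum_i\pi_i^j=0\quad(j=3,5,\dots,2Q-1).$$
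Indeed, start from the list $(1)$. For each such $j$, replace the list by $2^j$ copies of itself and one copy multiplied by $-2$. This multiplies the power sum of odd order $j'$ by $2^j-2^{j'}$.

If $s_\ell<2m$, then $b_\ell\le C\eps^2\le Cn^{-1/2}$ and there is nothing more to prove. Otherwise use~\eqref{eq:parameters} with $s=s_\ell/(2m)$ and $\kappa=n^{-2\eta/d}$. Let $t=(h,i)$ range over $h\le2r$ and $i\le m$. Take $x_1,\dots,x_d$ and the $\zeta_j$ to be independent standard normal, and set $u_j=\delta x_l+\sqrt{1-\delta^2}\zeta_j$ for $j\in S_{lt}$. Define
$$
V_t=\prod_{l\le\ell}g_{lt}-\rho^\ell x_1\cdots x_\ell,\qquad
U_h=x_{\ell+1}\cdots x_d\sum_{i=1}^m\pi_iV_{(h,i)},
$$
and, for signs $\sigma_h$,
$$y=\rho\sum_{h=1}^{2r}\sigma_hU_h+e.$$
This is a multilinear model with $2rmq^\ell\le s_\ell$ nuisance monomials, each containing exactly $d-\ell$ variables of $T$. Under the null, half of the signs are negative, so $\beta_T=0$. Under the alternative all are positive, so $|\beta_T|\ge2r\rho^{\ell+1}$. By~\eqref{eq:parameters}, this is at least a constant multiple of $\min(b_\ell,n^{-\eta})$.

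Given $x_1,\dots,x_d$, the $V_t$ are independent, identically distributed and centered. Hence $\E f^2\le Cr\rho^2\le Cc_1^2$, and $\E y^4<4$ for small $c_1$. The covariance matrix has unit diagonal and eigenvalues $1+O(c_1)$. For $j\in S_{lt}$ we have $\mu=\delta x_l$, $\theta=\delta$ and $\E(\partial f/\partial u_j)^4\le C\delta^4$. Thus Lemma~\ref{lem:hiding}(a) applies under both hypotheses. It remains to compare the two laws of $(y,x_1,\dots,x_d)$.

Condition on $x_1,\dots,x_d$. The first cumulant of $U_h$ is zero, and its $j$th cumulant is a multiple of $\sum_i\pi_i^j$. Therefore $U_h$ and $-U_h$ have the same moments up to order $2Q-1$. Taylor's formula in $L^1$ gives
$$\Big\|\varphi(\cdot-z)-\sum_{j<2Q}{(-z)^j\over j!}\varphi^{(j)}\Big\|_{L^1}\le Cz^{2Q}.$$
So the conditional total variation distance between $e+\rho U_h$ and $e-\rho U_h$ is at most $C\rho^{2Q}\E(U_h^{2Q}\mid x_1,\dots,x_d)$, whose expectation is at most $C\rho^{2Q}$. Adding the other, conditionally independent, terms cannot increase the distance. Change the $r$ signs one at a time in each of the $n$ observations. Since $r\le n$ and $\rho\le n^{-\eta/d}$, the total distance is at most $Cnr\rho^{2Q}\le Cn^{-2}$. \qed

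\pf{Corollary~\ref{cor:thresholds}} By Theorems~\ref{thm:upper} and~\ref{thm:lower}(i), consistency is equivalent to $b\rightarrow0$, and root-$n$ estimation is equivalent to $b=O(n^{-1/2})$. With $z=s_\ell\eps^{2\ell}$ we have $\min(z,\sqrt z)\le b_\ell\le\sqrt z$, which gives the last column. Next, $b_\ell=O(n^{-1/2})$ if and only if
$$s_\ell=O\big(\max\{n^{\ell/2}/\log^{(\ell+1)/2}p,\ n^{\ell-1}/\log^\ell p\}\big).$$
For $\ell=1$, since $s_1\ge1$, this is the stated condition, and it forces $\log p=O(\sqrt n)$. The first entry of the maximum then dominates for $\ell=2$. The second dominates, up to a constant, for $\ell\ge3$. \qed

\pf{Theorem~\ref{thm:nonnormal}} We modify the proof of Theorem~\ref{thm:lower}(ii), using its list $\pi_1,\dots,\pi_m$ for $Q=6$. As there, we may assume $s_2\ge2m$. Let $r=\lfloor\min\{s_2/(2m),\eps^{-2}\}\rfloor$ and $\delta=c_1\eps$.

Let $x_1,x_2$ be independent standard normal, and let $\theta$ be $\delta x_1x_2$ clipped to $[-1/2,1/2]$. Given $x_1,x_2$, take independent standard bivariate normal pairs $(u_t,u_t')$ with correlation $\theta$, one for each $t=(h,i)$. Set
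$$V_t=u_tu_t'-\delta x_1x_2,\qquad y=\delta\sum_{h\le2r}\sigma_h\sum_{i\le m}\pi_iV_{(h,i)}+e.$$
The two choices of signs give $\beta_{12}=0$ and $|\beta_{12}|\ge2r\delta^2$.

The marginals are standard normal, and $\bS={\bf I}$ because $\E\theta=0$. Given $x_1,x_2$, the other variables are centered normal with covariance at most $(3/2){\bf I}$. This gives the bound on the moment generating function. Writing $V_t=(u_tu_t'-\theta)+(\theta-\delta x_1x_2)$ shows that $\E f^4\le C(r\delta^2)^2$, so (A2) holds for small $c_1$.

We check the eigenvalue condition. Since $\bx$ and $-\bx$ have the same law, main effects are uncorrelated with products. All products have variance $1+O(\delta^2)$. We have $|{\rm cov}(x_1x_2,u_tu_t')|\le\delta$ and $|{\rm cov}(u_tu_t',u_{t'}u_{t'}')|\le\delta^2$ for $t\ne t'$. Any other product can be correlated only with those obtained by replacing variables by their partners, where $x_1,x_2$ count as partners. There are at most three of these, with covariances $O(\delta)$. The eigenvalues are therefore $1+O(\delta\sqrt r)=1+O(c_1)$.

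Lemma~\ref{lem:hiding}(a) applies to $u_t$ with $\mu=\theta u_t'$ and $D=\delta|\pi_iu_t'|$, and likewise to $u_t'$. Since $\delta\le n^{-1/4}$, with probability $1-o(1)$ clipping occurs in no observation. Without clipping, the $V_t$ are conditionally centered. The moment comparison then bounds the remaining distance by $Cnr\delta^{12}\le C/n$. \qed

\pf{Corollary~\ref{cor:selection}} By Theorem~\ref{thm:upper} and a union bound, $|\tilde\beta_{jk}-\beta_{jk}|\le\tau$ for all pairs with probability at least $1-1/p$. Deleting a pair with $\beta_{jk}=0$ then increases $Q_\lambda$ by at least $\lambda-\tau^2>0$. Adding a missing pair with $|\beta_{jk}|\ge5\tau$, together with its main effects, increases $Q_\lambda$ by at least $16\tau^2-3\lambda>0$. \qed

\end{document}
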